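\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\newtheorem{assumption}{\bf Assumption}
\DeclareMathOperator{\Tr}{Tr}

\title{\LARGE\bf A Two-Thirds Power Law for Point-Based\\ Dynamic Sensor Selection under a Trace Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensor schedules for a Kalman filter can be computed by value iteration on a mesh of covariance matrices of bounded trace, but the size of a uniform mesh has an exponent quadratic in the state dimension $n$. We show that the trace bound limits this exponent regardless of $n$. Assume positive definite noise covariances, let $\Gamma$ be the trace bound normalized by the dynamics and the process noise, and let $b$ be the logarithm of the number of admissible sensor subsets. We construct a mesh of at most $(64\Gamma/\epsilon)^{7(b\Gamma)^{2/3}+2b}$ points. It yields a schedule whose discounted or average cost is at most $1+\epsilon$ times the constrained optimum, and which exceeds the trace bound by at most the same factor. Stability is not required. If $\Gamma=O(n)$ and $b=O(\log n)$, the running time is subexponential in $n$. When vector-valued sensors are allowed, the power $2/3$ is optimal: unconditionally for meshes that cover the reachable covariances, and under the Exponential Time Hypothesis for all algorithms at polynomially small $\epsilon$. For the average cost without a trace bound, we obtain the power $4/5$, with the normalized optimal cost in place of $\Gamma$.
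\end{abstract}

\section{Introduction}

We ask how much computation is needed to find a nearly optimal infinite-horizon sensor schedule for a linear-Gaussian process. Such schedules are required whenever energy, bandwidth or interference prevents an estimator from reading all of its sensors at once. Even the choice of a fixed sensor set is NP-hard \cite{zhang} and hard to approximate \cite{ye}; see \cite{bansal} for a recent hardness result in experimental design. Convex relaxations \cite{joshi,mo} and greedy rules \cite{jawaid,chamon} are fast, but they cannot be tuned to a prescribed accuracy.

Methods that can be so tuned apply dynamic programming to the error covariance. Vitus \emph{et al.}\ \cite{vitus} and Atanasov \emph{et al.}\ \cite{atanasov} expand the tree of reachable covariances and prune nearly redundant nodes, in the spirit of relaxed dynamic programming \cite{lincoln}. They bound the loss caused by pruning; see \cite[Sec.~9.2]{survey} for a recent account. Their bounds, like the periodic approximation theorem of \cite{zhao}, use the fact that a filter with bounded covariance forgets its initial condition exponentially fast.

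Hibbard, Tuggle and Tanaka \cite{htt} instead adapt point-based value iteration \cite{pineau}. They impose a bound $\gamma$ on the trace and place a uniform mesh on the resulting set of matrices. The number of mesh points grows as the power $n(n+1)/2$ of the inverse resolution, and they ask for a sampling method that keeps a guarantee in higher dimension. For finite partially observable Markov decision processes, the covering number of the reachable beliefs is known to control the cost of point-based planning \cite{hsu}. The question is thus how large the set of reachable covariances can be.

We answer this question in terms of two parameters defined in Section~\ref{sec:problem}: a normalized trace bound $\Gamma$, and the logarithm $b$ of the number of admissible sensor subsets. The noise covariances are assumed positive definite. Forgetting alone lets one label a covariance by the most recent selections, which gives a mesh exponent of order $b\Gamma$. Theorem~\ref{th:main} reduces the exponent to $O((b\Gamma)^{2/3}+b)$, with a factor $1+\epsilon$ of slack in the cost and in the trace bound. Suppose, for instance, that $\Gamma=O(n)$, that one of polynomially many sensors is used at each step, and that $1/\epsilon$ is polynomial in $n$. The uniform mesh then gives a running time of $\exp(\tilde O(n^2))$, forgetting gives $\exp(\tilde O(n))$, and we obtain $\exp(\tilde O(n^{2/3}))$. We know of no earlier subexponential bound in this regime.

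The reason is that slowly forgotten directions carry a large variance, so a filter of bounded trace has few of them. After $\tau$ steps, only about $\Gamma/\tau$ directions retain any memory. A reachable covariance is therefore described by the last $\tau$ selections and a symmetric matrix of order $\Gamma/\tau$. Balancing $b\tau$ against $(\Gamma/\tau)^2$ produces the power $2/3$. Covering a set by means of singular values is an idea from the dimension theory of attractors \cite{douady,cft}. Our contribution here is the singular value estimate for switched Riccati recursions and its consequences for scheduling.

Theorems~\ref{th:cover} and~\ref{th:eth} use vector-valued sensors to show that the power $2/3$ cannot be lowered. The first concerns meshes that cover the reachable set. The second concerns all algorithms at polynomially small $\epsilon$, and assumes the Exponential Time Hypothesis (ETH). Theorem~\ref{th:avg} treats the average cost with no trace bound, for which we obtain the power $4/5$ but no matching lower bound.

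\subsection*{Notation}
The symbols $\mathbb S^n$ and $\mathbb S^n_+$ stand for the symmetric and the positive semidefinite matrices of order $n$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The notation $\tilde O$ hides logarithmic factors.

\section{Problem formulation}\label{sec:problem}

We use the model of \cite{htt}. A state $x_t\in\mathbb R^n$ with $x_0\sim\mathcal N(0,P_0)$ evolves and is observed according to
\begin{align*}
x_{t+1}&=Ax_t+w_t, & w_t&\sim\mathcal N(0,W),\\
y_{t+1}&=C_{S_t}x_{t+1}+v_{t+1}, & v_{t+1}&\sim\mathcal N(0,V_{S_t}),
\end{align*}
with independent noises. Each of the $m$ sensors is a block row of $C$. The matrices $C_S$ and $V_S$ are the parts of $C$ and $V$ that belong to the subset $S\subseteq\{1,\dots,m\}$. The error covariance obeys $P_{t+1}=f(P_t,S_t)$, where
\begin{equation}\label{eq:f}
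f(P,S):=\big((APA^\top+W)^{-1}+C_S^\top V_S^{-1}C_S\big)^{-1}.
\end{equation}
The stage cost is $c(P,S):=\Tr P+g(S)$, with $g(S)\in[0,\infty]$. Let $\mathcal S:=\{S:g(S)<\infty\}$. A \emph{schedule} is a sequence in $\mathcal S$. The following assumption is in force throughout.

\begin{assumption}\label{as:1}
$W\succ0$, $V\succ0$ and $|\mathcal S|\ge2$.
\end{assumption}

To treat both cost criteria together, set
\[
\langle u_t\rangle:=
\begin{cases}
(1-\beta)\sum_{t\ge0}\beta^tu_t, & 0\le\beta<1,\\
\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}u_t, & \beta=1.
\end{cases}
\]
Given $P_0$ and $\gamma$, we minimize over schedules:
\begin{equation}\label{eq:prob}
J^*_\gamma:=\inf\{\langle c(P_t,S_t)\rangle:\ \Tr P_t\le\gamma\ \ \forall t\ge0\}.
\end{equation}
In \cite{htt}, the minimum is over stationary policies that leave $\{P\succeq0:\Tr P\le\gamma\}$ invariant. Every such policy generates a feasible schedule for \eqref{eq:prob}, so $J^*_\gamma$ is at least as demanding a benchmark.

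We measure covariances by their contribution to the next prediction, in units of the process noise. Define
\[
B:=W^{-1/2}A,\quad X(P):=BPB^\top,\quad \theta:=\|B\|^2,
\]
so that $\Tr X(P)\le\theta\Tr P$. Our two parameters are
\begin{equation}\label{eq:param}
\Gamma:=\max\{1,\theta\gamma\},\qquad b:=\ln|\mathcal S|.
\end{equation}
Thus $b=\ln m$ if exactly one sensor is used at each step, and $b\le m\ln 2$ always.

Running times count bit operations on rational data. We assume that $\mathcal S$ and its costs can be listed in time polynomial in $|\mathcal S|$ and the input length.

\section{Approximate value iteration}\label{sec:alg}

The method is a forward expansion with merging, of the kind used in \cite{vitus,atanasov,hsu}. The new ingredient is the bound on its size.

\subsection{A mesh of reachable covariances}

Fix $\epsilon\in(0,1]$ and put $\delta:=\epsilon/4$. Begin with $\mathbb M=\{P_0\}$. As long as some pair $(Q,S)\in\mathbb M\times\mathcal S$ is unprocessed, compute $\tilde P=f(Q,S)$ and proceed as follows.
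\begin{enumerate}
\item If $\Tr\tilde P>(1+\delta)\gamma$, discard the pair.
\item Otherwise, if some $Q'\in\mathbb M$ satisfies
\begin{equation}\label{eq:merge}
\|X(Q')-X(\tilde P)\|\le\delta,
\end{equation}
set $\Theta(Q,S):=Q'$.
\item Otherwise, add $\tilde P$ to $\mathbb M$, record $Q$ as its parent, and set $\Theta(Q,S):=\tilde P$.
\end{enumerate}
Test \eqref{eq:merge} reads $-\delta W\preceq A(Q'-\tilde P)A^\top\preceq\delta W$, so it needs only rational arithmetic. The matrices $X(Q)$, $Q\in\mathbb M$, are bounded and more than $\delta$ apart, so the procedure stops. Moreover, the ancestors of a mesh point form an exact trajectory of \eqref{eq:f}.

\subsection{Modified Bellman equation}

Regard $\mathbb M$ as a directed graph with an edge from $Q$ to $\Theta(Q,S)$ for every pair that was not discarded. Along an infinite path $(Q_t,S_t)$ from $Q_0=P_0$, put $\tilde P_0:=P_0$ and $\tilde P_{t+1}:=f(Q_t,S_t)$. The \emph{mesh cost} of the path is $\langle c(\tilde P_t,S_t)\rangle$.

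The method returns the schedule of a path of least mesh cost. To find one, delete the nodes from which no infinite path starts. If $\beta<1$, solve
\[
\bar J(Q)=\min_S\{g(S)+\beta\Tr f(Q,S)+\beta\bar J(\Theta(Q,S))\}
\]
over the remaining edges. The solution is the limit of value iteration and can be computed exactly by linear programming. If $\beta=1$, find a cycle of minimum mean for the weights $g(S)+\Tr f(Q,S)$ \cite{karp}, and a path leading to it. In both cases the schedule is eventually periodic.

\section{Analysis of the approximate value iteration}

We use the standard Riccati inequalities collected in Lemma~\ref{lem:ric} in the Appendix.

\subsection{Comparison of exact and mesh trajectories}

Relative error is a natural measure for Riccati approximations (cf.\ \cite{qu}). In this measure, the errors made by merging do not accumulate.

\begin{lemma}\label{lem:track}
Let $P_t$ be the exact trajectory under a schedule $(S_t)$. Let $Q_0=P_0$, $\tilde P_{t+1}=f(Q_t,S_t)$, and let $Q_{t+1}\succeq0$ satisfy $\|X(Q_{t+1})-X(\tilde P_{t+1})\|\le\delta$. Whenever $Q_t$ is defined,
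\begin{equation}\label{eq:track}
(1-\delta)P_{t+1}\preceq\tilde P_{t+1}\preceq(1+\delta)P_{t+1}.
\end{equation}
\end{lemma}

\begin{proof}
Write $M_t=I+X(P_t)$. We show by induction that
\begin{equation}\label{eq:ind}
(1-\delta)M_t\preceq I+X(Q_t)\preceq(1+\delta)M_t .
\end{equation}
This is clear for $t=0$. If it holds at $t$, then Lemma~\ref{lem:ric}(ii) gives \eqref{eq:track}. Hence
\[
I+X(Q_{t+1})\preceq(1+\delta)I+X(\tilde P_{t+1})\preceq(1+\delta)M_{t+1}.
\]
The lower bound follows in the same way.
\end{proof}

\subsection{Decay of the singular values}

Fix a word $S_0,\dots,S_{\tau-1}$. Let $P^0_j$ be its trajectory from $P^0_0=0$, and put $Z_j:=X(P^0_j)$. The next lemma is the central estimate. It shows that the $r$-th slowest direction is forgotten at a rate that grows with $r$.

\begin{lemma}\label{lem:sv}
Suppose that $\frac1\tau\sum_{j=1}^\tau\Tr Z_j\le\Gamma_2$, where $\Gamma_2>0$. There is a matrix $\Psi$, depending only on the word, such that every trajectory $P_0,\dots,P_\tau$ under this word satisfies
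\begin{equation}\label{eq:sand}
0\preceq X(P_\tau)-Z_\tau\preceq\Psi X(P_0)\Psi^\top,
\end{equation}
and such that, for $1\le r\le n$,
\begin{equation}\label{eq:sv}
\sigma_r(\Psi)^2\le(1+\|Z_\tau\|)\,(1+r/\Gamma_2)^{-\tau}.
\end{equation}
\end{lemma}

\begin{proof}
Let $L_j=BG(P^0_j,S_j)$, with $G$ as in Lemma~\ref{lem:ric}. That lemma gives
\begin{gather}
0\preceq X(P_{j+1})-Z_{j+1}\preceq L_j(X(P_j)-Z_j)L_j^\top,\label{eq:s1}\\
L_j(I+Z_j)L_j^\top\preceq Z_{j+1}.\label{eq:s2}
\end{gather}
Since $Z_0=0$, iterating \eqref{eq:s1} proves \eqref{eq:sand} with $\Psi=L_{\tau-1}\cdots L_0$.

For $1\le j\le\tau$, define
\[
R_j:=(I+Z_j)^{-1/2}L_{j-1}(I+Z_{j-1})^{1/2}.
\]
The product $R:=R_\tau\cdots R_1$ equals $(I+Z_\tau)^{-1/2}\Psi$. By \eqref{eq:s2}, $R_jR_j^\top\preceq Z_j(I+Z_j)^{-1}$. If $z_{j1}\ge z_{j2}\ge\cdots$ are the eigenvalues of $Z_j$, it follows that $\sigma_i(R_j)^2\le z_{ji}/(1+z_{ji})$. The product of the $r$ largest singular values is submultiplicative \cite[Thm.~3.3.4]{horn}, so
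\[
\sigma_r(R)^{2r}\le\prod_{i=1}^r\sigma_i(R)^2\le\prod_{j=1}^\tau\prod_{i=1}^r\frac{z_{ji}}{1+z_{ji}}.
\]
The $r\tau$ numbers $z_{ji}$ in this product have mean at most $\Gamma_2/r$. The function $z\mapsto\ln\frac{z}{1+z}$ is increasing and concave. By Jensen's inequality, the product is at most $(1+r/\Gamma_2)^{-r\tau}$. Taking $r$-th roots and using $\Psi=(I+Z_\tau)^{1/2}R$ proves \eqref{eq:sv}.
\end{proof}

\subsection{Packing the reachable covariances}

\begin{proposition}\label{prop:pack}
Let $\Gamma_1\ge1$, $\Gamma_2>0$ and $\ell:=\ln(8\Gamma_1/\delta)$. Let $r$ and $\tau$ be positive integers with
\begin{equation}\label{eq:tau}
\tau\ge3\ell\,(\Gamma_2/r+1/2).
\end{equation}
Consider all trajectories $P_0,\dots,P_\tau$, from any initial covariance and under any word, for which
\[
\max_{0\le j\le\tau}\Tr X(P_j)\le\Gamma_1,\qquad \frac1\tau\sum_{j=1}^\tau\Tr X(P_j)\le\Gamma_2 .
\]
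Any set of their endpoints $X(P_\tau)$ that are pairwise more than $\delta$ apart has at most $\exp\big(b\tau+\ell\, r(r-1)/2\big)$ elements.
\end{proposition}

\begin{proof}
There are $e^{b\tau}$ words, so we fix one that admits such a trajectory. Since $Z_j\preceq X(P_j)$, Lemma~\ref{lem:sv} applies and $\|Z_\tau\|\le\Gamma_1$. From \eqref{eq:tau} and $\ln(1+x)\ge(1/x+1/2)^{-1}$, we obtain for $r\le n$
\[
\sigma_r(\Psi)^2\le2\Gamma_1e^{-3\ell}\le\big(\delta/(16\Gamma_1)\big)^2 .
\]
Let $\Pi$ be the orthogonal projection onto the first $r-1$ left singular vectors of $\Psi$, with $\Pi=I$ if $r>n$. Then $\|(I-\Pi)\Psi\|\le\delta/(16\Gamma_1)$.

For an endpoint, put $\Delta=X(P_\tau)-Z_\tau$. By \eqref{eq:sand}, we have $0\preceq\Delta\preceq\Gamma_1\Psi\Psi^\top$ and $\|\Delta\|\le\Gamma_1$. Writing $\Delta-\Pi\Delta\Pi=(I-\Pi)\Delta+\Pi\Delta(I-\Pi)$, we find
\begin{align*}
\|\Delta-\Pi\Delta\Pi\|&\le2\|\Delta^{1/2}\|\,\|\Delta^{1/2}(I-\Pi)\|\\
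&\le2\Gamma_1\|(I-\Pi)\Psi\|\le\delta/8 .
\end{align*}
Endpoints more than $\delta$ apart thus have compressions $\Pi\Delta\Pi$ more than $3\delta/4$ apart. These lie in a ball of radius $\Gamma_1$ in a normed space of dimension $d\le r(r-1)/2$. Comparing volumes, their number is at most $(1+8\Gamma_1/(3\delta))^d\le e^{\ell d}$.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:1}, let $\beta\in[0,1]$ and $\epsilon\in(0,1]$, and suppose that \eqref{eq:prob} is feasible. The schedule returned in Section~\ref{sec:alg} satisfies
\[
\langle c(P_t,S_t)\rangle\le(1+\epsilon)J^*_\gamma,\qquad \sup_t\Tr P_t\le(1+\epsilon)\gamma .
\]
The mesh satisfies $|\mathbb M|\le(64\Gamma/\epsilon)^D$, where
\begin{equation}\label{eq:D}
D=\min\Big\{7(b\Gamma)^{2/3}+2b,\ \frac{n(n+1)}2\Big\}.
\end{equation}
The running time is polynomial in $|\mathbb M|$, $|\mathcal S|$ and the input length.
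\end{theorem}

\begin{proof}
\emph{Accuracy.} Follow a feasible schedule through the graph. By induction and \eqref{eq:track}, none of its pairs is discarded. It therefore defines an infinite path, whose mesh cost is at most $1+\delta$ times its true cost because $g\ge0$. Conversely, \eqref{eq:track} shows that the schedule of any infinite path has true cost at most $(1-\delta)^{-1}$ times its mesh cost, and has $\Tr P_t\le\gamma(1+\delta)/(1-\delta)$. Both claims follow from $(1+\delta)/(1-\delta)\le1+\epsilon$.

\emph{Size.} Every $Q\in\mathbb M$ has $\Tr X(Q)\le2\Gamma$. A volume comparison in $\mathbb S^n$ gives the second entry of \eqref{eq:D}. For the first, take $\Gamma_1=\Gamma_2=2\Gamma$, so that $\ell=\ln(64\Gamma/\epsilon)>4$. Put $x=(6b\Gamma)^{1/3}>1$ and choose
\[
r=\lceil x\rceil,\qquad\tau=\lceil3\ell(2\Gamma/r+1/2)\rceil .
\]
Then $r(r-1)/2\le x^2$ and $b\tau\le\ell(x^2+2b)$. At most $\sum_{j<\tau}|\mathcal S|^j\le e^{b\tau}$ mesh points have fewer than $\tau$ ancestors. Each of the others ends an exact trajectory of length $\tau$ inside $\mathbb M$, so Proposition~\ref{prop:pack} counts them. Hence
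\[
|\mathbb M|\le2e^{\ell(2x^2+2b)}\le e^{\ell(7(b\Gamma)^{2/3}+2b)},
\]
where we used $2\cdot6^{2/3}<6.61$, $\ell>4$ and $b\Gamma\ge\ln2$.

\emph{Time.} A mesh point with $t\ge1$ ancestors is a diagonal block of the inverse of the information matrix of $(x_1,\dots,x_t)$. That matrix has order $nt\le n|\mathbb M|$ and entries of polynomial bit length. All numbers in the construction thus have length polynomial in $|\mathbb M|$ and the input length. The semidefiniteness tests and the final graph problem take polynomial time.
\end{proof}

\begin{remark}
If $A$ is Schur stable, we may take for $\gamma$ any bound on the traces of the open-loop covariances. Every schedule is then feasible, and Theorem~\ref{th:main} approximates the unconstrained problem. As an example, let $A=I-\mathcal L/8$, where $\mathcal L$ is the Dirichlet Laplacian of a $\sqrt n\times\sqrt n$ grid. Let $W=I$ and $P_0=0$, and read one site at each step. The eigenvalues of $\mathcal L$ are of order $(i^2+j^2)/n$, so $\Gamma=O(n\log n)$ and $D=\tilde O(n^{2/3})$, although the slowest open-loop mode has a time constant of order $n$.
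\end{remark}

\begin{remark}
The error analysis in \cite{htt} uses $\Tr(AXA^\top)\le\Tr X$ for $X\succeq0$. This needs $\|A\|\le1$, which Schur stability does not imply. Our proofs do not use that inequality.
\end{remark}

For the average cost, no trace bound has to be supplied. Let $\lambda^*$ be the infimum of the average cost over all schedules, starting from $P_0=0$. By monotonicity, no initial covariance permits a lower average cost.

\begin{theorem}\label{th:avg}
Under Assumption~\ref{as:1}, suppose that $\lambda^*<\infty$, and put $\Gamma^*:=1+\theta\lambda^*$. Given $\epsilon\in(0,1]$, and without knowing $\lambda^*$, one can compute an eventually periodic schedule whose average cost from every $P_0$ is at most $(1+\epsilon)\lambda^*$. The running time is
\[
(2\Gamma^*/\epsilon)^{O((b\Gamma^*)^{4/5}+b)}
\]
times a polynomial in the input length.
\end{theorem}

\begin{proof}
Fix an integer $K\ge2$. We repeat the construction with nodes $(Q,z)$, where $z$ is an integer counter, starting from $(0,0)$. For $\tilde P=f(Q,S)$, the new counter is
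\[
z'=\max\{0,\ z+\lceil\Tr X(\tilde P)\rceil-5K\}.
\]
In place of step~1, we discard the pair if $z'>7K^2$. We merge only nodes with equal counters.

\emph{Size.} Along a chain of ancestors, the traces $\Tr X(Q)$ over any $\tau$ consecutive steps sum to at most $5K\tau+7K^2$. We may therefore use $\Gamma_1=12K^2$ and $\Gamma_2=5K+7K^2/\tau$ in Proposition~\ref{prop:pack}. Choose
\[
r=\lceil(bK)^{2/5}\rceil,\qquad\tau=\lceil\ell(20K/\sqrt r+2)\rceil .
\]
The right side of \eqref{eq:tau} is then at most $17\ell K/\sqrt r+3\ell/2\le\tau$. Counting as before for each of the $7K^2+1$ counter values, we obtain $(K/\epsilon)^{O((bK)^{4/5}+b)}$ nodes.

\emph{Accuracy.} Let $\bar\lambda$ be the minimum cycle mean, with $\bar\lambda=\infty$ if there is no cycle. By Lemma~\ref{lem:track}, the corresponding schedule has bounded covariance and average cost at most $\bar\lambda/(1-\delta)$ from $P_0=0$. In particular, $\lambda^*\le\bar\lambda/(1-\delta)$. Lemma~\ref{lem:sv} with $r=1$, followed by Lemma~\ref{lem:ric}(ii), shows that its average cost is the same from every $P_0$.

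We claim that $\bar\lambda\le(1+\delta)\lambda^*$ if $K>1+\theta\lambda^*$. Let $\lambda_\beta$ be the unconstrained optimum of $\langle c(P_t,S_t)\rangle$ from $0$, for $\beta<1$. The upper limit of the Abel means of a nonnegative sequence is at most that of its Ces\`aro means, so $\limsup_{\beta\to1}\lambda_\beta\le\lambda^*$. Hence Lemma~\ref{lem:burst} in the Appendix applies for all $\beta$ close to $1$. Follow the schedule of that lemma through the graph. The counter is always a sum of the increments $\lceil\Tr X(\tilde P_j)\rceil-5K$ over a window of some length $j_0\ge0$. By \eqref{eq:track} and \eqref{eq:burst}, it is at most
\[
\tfrac54(3Kj_0+5K^2)+j_0-5Kj_0\le7K^2 .
\]
No pair is discarded, so there is an infinite path of discounted mesh cost at most $(1+\delta)\lambda_\beta$. The graph is finite and does not depend on $\beta$, so every infinite path has discounted mesh cost at least $\bar\lambda-O(1-\beta)$. Letting $\beta\to1$ proves the claim.

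Finally, try $K=2,4,8,\dots$, and stop when $\bar\lambda$ is finite and $K>1+\theta\bar\lambda/(1-\delta)$. At that point $K>1+\theta\lambda^*$, so the schedule costs at most $(1+\epsilon)\lambda^*$. By the claim, the search stops with $K\le4\Gamma^*$.
\end{proof}

\section{Worst-case examples}

Both lower bounds use the following \emph{test systems}. Take $A=aI$ with $0<a<1$ and $W=I$, and put
\[
\rho=a^2,\quad p=1/(1-\rho),\quad P_0=pI,\quad\gamma=pn .
\]
Sensor $s$ observes the whole state, with independent noise of covariance $p(H^{(s)})^{-1}$ for some $H^{(s)}\succ0$. Exactly $k$ sensors are used at each step, at no charge. Write $P_t=p(I-Y_t)$ and $H_t=\sum_{s\in S_t}H^{(s)}$. Since $\rho p+1=p$, recursion \eqref{eq:f} becomes
\begin{equation}\label{eq:Y}
I-Y_{t+1}=\big((I-\rho Y_t)^{-1}+H_t\big)^{-1},\qquad Y_0=0 .
\end{equation}
Thus $0\preceq Y_t\preceq I$, every schedule is feasible, and $\Gamma=\max\{1,\rho pn\}$.

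\subsection{Size of the mesh}

\begin{theorem}\label{th:cover}
Let $n\ge2$ and $d=n(n+1)/2$, and let $h$ be an integer with $\ln d\le h\le d$. There is a test system with $k=1$, $b=O(h)$ and $\Gamma=O(n^3/h)$ whose reachable covariances are dense in a ball of $\mathbb S^n$. As $\epsilon\to0$, every $\epsilon$-net of these covariances, and also the mesh $\mathbb M$, has $\Omega(\epsilon^{-d})$ points. Here $d\ge c_0(b\Gamma)^{2/3}$ for an absolute constant $c_0>0$.
\end{theorem}

\begin{proof}
We use a blockwise net as in \cite{kochol}. Split $\mathbb S^n$, with the Frobenius inner product, into at most $2d/h$ orthogonal subspaces of dimension at most $h$. In the unit sphere of each, choose a $1$-net of at most $3^h$ points. Call all these points $\xi_1,\dots,\xi_m$, and put $\alpha^2=h/(8d)$. By projecting on the subspace that holds the largest part of $Z$, we see that
\[
\max_s\Tr(Z\xi_s)\ge\alpha\|Z\|_F\qquad\forall Z\in\mathbb S^n .
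\]
Take $\rho=1-\alpha^2/4$ and $H^{(s)}=\eta(2I+\xi_s)$ for a small $\eta>0$. Then $b=O(h)$ and $\Gamma\le32nd/h$, so $b\Gamma=O(d^{3/2})$.

Substitute $Y=\eta(2pI+Z)$ in \eqref{eq:Y} and solve backward in time. A point $Z'$ has, under sensor $s$, the predecessor
\[
Z=\rho^{-1}(Z'-\xi_s)+O(\eta),
\]
uniformly for bounded $Z'$. If $\|Z'\|_F\le1/\alpha$, the best choice of $s$ gives
\[
\|Z'-\xi_s\|_F^2\le\|Z'\|_F^2-2\alpha\|Z'\|_F+1\le\alpha^{-2}(1-\alpha^2).
\]
Since $\sqrt{1-\alpha^2}<\rho$, the predecessor also satisfies $\|Z\|_F\le1/\alpha$ when $\eta$ is small. Each point of this ball therefore ends arbitrarily long trajectories that stay in the ball. By Lemma~\ref{lem:sv} with $r=1$, the same words applied to $P_0$ have endpoints converging to that point.

This proves density, and a volume comparison bounds the size of a net. By \eqref{eq:ind}, $\mathbb M$ is an $O(\epsilon)$-net of the reachable set.
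\end{proof}

\subsection{Running time of any algorithm}

An algorithm need not cover the reachable set. The next result shows that it still cannot improve the power $2/3$. ETH asserts that, for some $c_1>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{c_1v})$.

\begin{theorem}\label{th:eth}
Assume ETH. There is a constant $C_0$ such that no algorithm computes $J^*_\gamma$ within a factor $1+\Gamma^{-C_0}$ in time $\exp(o((b\Gamma)^{2/3}))$ times a polynomial in the input length. This holds for the average cost, and for the discounted cost with $\beta$ part of the input. It holds on test systems with $k=1$, and also on those with $k=\Theta(n^{2\kappa})$ for any fixed rational $\kappa\in(0,1)$.
\end{theorem}

\begin{proof}
We reduce from exact cover by 3-sets, which \cite{ye} used for fixed sensor sets. The input is a family of $m\le(3N)^3$ triples from a universe of $3N$ elements, and we must decide whether $N$ of them partition the universe. We may assume that $m\ge N$ and that $N$ is large. The reduction from 3-SAT in \cite[Ch.~9]{papa} has a universe of size linear in the number of clauses. By the sparsification lemma \cite{ipz}, ETH therefore excludes time $2^{o(N)}$.

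\emph{Construction.} Let $k=\lfloor N^\kappa\rfloor$, where $\kappa=0$ gives $k=1$. By adding fewer than $k$ disjoint triples on new elements, arrange that $\nu:=N/k$ is an integer. Let $n$ be least with $n(n-1)/2\ge3N$, and identify the elements with distinct pairs $\{i,j\}\subseteq\{1,\dots,n\}$, $i\ne j$. For a triple $s$, let $\xi_s$ be the adjacency matrix of its three pairs. Then
\[
\Tr\xi_s=0,\quad\|\xi_s\|\le3,\quad\Tr(\xi_s\xi_{s'})=2|s\cap s'| .
\]
Set $H^{(s)}=\eta(4I+\xi_s)$, with $\eta$ to be chosen, and
\[
T=\Big\lfloor\frac{\nu}{3\lceil\log_2N\rceil}\Big\rfloor\ge2,\qquad a=1-\frac1T .
\]
Let $\beta=1$ or $\beta=1-N^{-6}$. The number $\mu:=-\ln\rho$ lies in $[2/T,4/T]$, so $N^{-O(1)}\le\rho^\nu\le N^{-6}$. Also $p\le T$ and $b=O(k\log N)$. Consequently,
\begin{equation}\label{eq:size}
b\Gamma=O(k\nu n)=O(N^{3/2}),\qquad\Gamma\ge n/4 .
\end{equation}

\emph{Expansion of the cost.} With $U=I-\rho Y_t$, two applications of the resolvent identity turn \eqref{eq:Y} into
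\[
Y_{t+1}=\rho Y_t+UH_tU-UH_t(I-Y_{t+1})H_tU .
\]
Since $\|H_t\|\le7k\eta$, this gives first $\|Y_t\|\le7kp\eta$ and then
\[
Y_t=\sum_{j<t}\rho^{t-1-j}H_j+O(p^2k^2\eta^2).
\]
Taking traces in the same identity, we find that $u_t:=\Tr Y_{t+1}-\rho\Tr Y_t$ satisfies, uniformly in $t$ and the schedule,
\begin{align*}
u_t={}&\Tr H_t-\Tr H_t^2-2\sum_{j<t}\rho^{t-j}\Tr(H_jH_t)\\
&+O(np^2k^3\eta^3).
\end{align*}
Say that each selected triple \emph{hits} its three elements. Let $E_t$ be the sum of $\rho^{t-j}$ over all unordered pairs of distinct hits of a common element, one at time $t$ and the other at a time $j\le t$. The last display becomes
\[
u_t=u^0_t-4\eta^2E_t+O(np^2k^3\eta^3),
\]
where
\[
u^0_t=4kn\eta-\eta^2\Big(6k+16k^2n\Big(1+2\sum_{j=1}^t\rho^j\Big)\Big)
\]
converges and does not depend on the schedule. Put $\omega=p\beta/(1-\beta\rho)\ge1/2$. Summing the definition of $u_t$ gives, for both choices of $\beta$,
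\begin{equation}\label{eq:cost}
\langle\Tr P_t\rangle=J_0+\omega\big(4\eta^2\langle E_t\rangle+O(np^2k^3\eta^3)\big),
\end{equation}
where $J_0=pn-\omega\langle u^0_t\rangle$ is computable in polynomial time.

\emph{An exact cover exists.} Put $\zeta=1/(2T^2\nu)\ge1/(2N^3)$. Cycle through the cover, $k$ triples at a time. Each element is hit exactly once in every $\nu$ steps, so
\begin{equation}\label{eq:yes}
\langle E_t\rangle\le3k\rho^\nu/(1-\rho^\nu)\le\rho^\nu(3k+\zeta).
\end{equation}

\emph{No exact cover exists.} Take any schedule and any horizon $\tau$. List the time gaps $l\ge0$ between consecutive hits of each element before time $\tau$. There are at least $3k\tau-3N$ gaps, and their sum is at most $3N\tau=3k\nu\tau$. Hence $\sum(\nu-l)\ge-3N\nu$. Each block of $\nu$ steps uses $N$ triples that do not form a partition, so it hits some element twice. At least $\lfloor\tau/\nu\rfloor$ gaps are therefore smaller than $\nu$. For every integer $l$,
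\[
\rho^l=\rho^\nu e^{\mu(\nu-l)}\ge\rho^\nu\big(1+\mu(\nu-l)+\tfrac{\mu^2}2\mathbf 1_{l<\nu}\big).
\]
Summing over the gaps and using $\mu^2/(2\nu)\ge4\zeta$ yields
\[
\sum_{t<\tau}E_t\ge\rho^\nu\big((3k+4\zeta)\tau-O(N^2)\big).
\]
If $\beta=1$, divide by $\tau$ and let $\tau\to\infty$. If $\beta<1$, multiply by $(1-\beta)^2\beta^{\tau-1}$ and sum over $\tau\ge1$. In either case,
\begin{equation}\label{eq:no}
\langle E_t\rangle\ge\rho^\nu\big(3k+4\zeta-O(N^{-4})\big)\ge\rho^\nu(3k+3\zeta).
\end{equation}

\emph{Conclusion.} Choose $\eta=N^{-C_1}$, with the integer constant $C_1$ so large that the $O(\cdot)$ term in \eqref{eq:cost} is at most $\eta^2\rho^\nu\zeta$ in absolute value. By \eqref{eq:yes} and \eqref{eq:no}, the optimal costs in the two cases lie on opposite sides of the threshold $J_0+4\omega\eta^2\rho^\nu(3k+2\zeta)$, at distance at least $N^{-O(1)}$. Since $J^*_\gamma\le pn$, the second part of \eqref{eq:size} shows that a factor $1+\Gamma^{-C_0}$ separates the cases when $C_0$ is large. The instance has length polynomial in $N$. By the first part of \eqref{eq:size}, the supposed algorithm would decide exact cover in time $2^{o(N)}$.
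\end{proof}

\begin{remark}
On these instances, Theorem~\ref{th:main} gives time $\exp(O(N\log N))$, so the two bounds differ by one logarithmic factor in the exponent. For $k=1$, we may also append $\lceil pn\rceil$ unobserved coordinates with zero dynamics and unit variance. This shifts the cost by a known amount, changes $\Gamma$ by a constant factor, and makes $\Gamma$ proportional to the dimension. Under ETH, the power of $n$ in the bound $\exp(\tilde O(n^{2/3}))$ of the Introduction is thus optimal as well.
\end{remark}

\section{Conclusion and Future Work}

With positive definite noise, a trace bound confines the reachable covariances of a Kalman filter to a set with covering exponent $O((b\Gamma)^{2/3}+b)$ in every dimension. A simple forward construction attains this exponent. For vector-valued sensors, the power $2/3$ is optimal for covering and, under ETH, for computation at polynomial accuracy. The gain over a uniform mesh is asymptotic and appears when $b\Gamma\ll n^3$ and $b\ll n^2$. We have not tested the method numerically.

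Three questions remain. Theorem~\ref{th:eth} does not rule out a smaller power at a fixed accuracy. Neither lower bound covers scalar sensors. Finally, for the average cost without a trace bound, Theorems~\ref{th:avg} and~\ref{th:eth} place the optimal power between $2/3$ and $4/5$ under ETH, and we do not know its value.

\appendix

\subsection{Supplementary results}

The first lemma is standard; see, e.g., \cite{vitus,zhao,htt} for the tangent inequality and monotonicity.

\begin{lemma}\label{lem:ric}
Let $P,Q\in\mathbb S^n_+$ and $S\in\mathcal S$, and put
\[
G=G(Q,S):=f(Q,S)(AQA^\top+W)^{-1}W^{1/2}.
\]
\begin{itemize}
\item[(i)] We have $G(I+X(Q))G^\top\preceq f(Q,S)$ and
\[
f(P,S)\preceq f(Q,S)+G\big(X(P)-X(Q)\big)G^\top .
\]
\item[(ii)] If $\alpha\ge1$ and $I+X(P)\preceq\alpha(I+X(Q))$, then $f(P,S)\preceq\alpha f(Q,S)$. In particular, $f$ is monotone in $P$.
\end{itemize}
\end{lemma}

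\begin{proof}
Write $F=f(Q,S)$ and $H=C_S^\top V_S^{-1}C_S$. Note that $APA^\top+W=W^{1/2}(I+X(P))W^{1/2}$.

(i): Starting from $P$, use the gain $FC_S^\top V_S^{-1}$, which is optimal for $Q$. The resulting error covariance is $G(I+X(P))G^\top+FHF$. It dominates $f(P,S)$ and equals $F$ when $P=Q$. Both inequalities follow.

(ii): Inversion reverses the semidefinite order, and $(\alpha M)^{-1}+H\succeq\alpha^{-1}(M^{-1}+H)$ for $M\succ0$.
\end{proof}

The second lemma limits how far an unconstrained optimal trajectory can exceed its mean cost over a window of time.

\begin{lemma}\label{lem:burst}
For $0<\beta<1$, let $J(P)$ be the infimum of $\sum_t\beta^tc(P_t,S_t)$ over all schedules, starting from $P$. Suppose that $\lambda:=(1-\beta)J(0)$ is finite, that $K\ge1+\theta\lambda$, and that $\beta\ge1-1/(4K)$. Then an optimal schedule from $0$ exists, and along it
\begin{equation}\label{eq:burst}
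\sum_{t=s}^{s+\tau-1}\Tr X(P_t)\le3K\tau+5K^2\qquad\forall s,\tau\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
The cost is lower semicontinuous on the compact set of schedules, so an optimal schedule exists. Along it, write $c_t=c(P_t,S_t)$, $X_t=X(P_t)$, $G_t=G(P_t,S_t)$ and $L_t=BG_t$.

\emph{Step 1: sensitivity of the remaining cost.} Consider the backward recursion
\[
\Lambda_t=\beta\big(G_t^\top G_t+L_t^\top\Lambda_{t+1}L_t\big).
\]
By Lemma~\ref{lem:ric}(i), a positive semidefinite solution satisfies
\[
\Tr\big(\Lambda_t(I+X_t)\big)\le\beta\Tr P_{t+1}+\beta\Tr(\Lambda_{t+1}X_{t+1}).
\]
Telescoping gives
\begin{equation}\label{eq:tel}
\sum_{j<t}\beta^j\Tr\Lambda_j\le\sum_{j\le t}\beta^j\Tr P_j+\beta^t\Tr(\Lambda_tX_t).
\end{equation}
The solutions with terminal value $\Lambda_\tau=0$ increase with $\tau$, and by \eqref{eq:tel} they satisfy $\sum_{j<\tau}\beta^j\Tr\Lambda_j\le J(0)$. Let $\Lambda_t$ now denote their limit, so that $\sum_j\beta^j\Tr\Lambda_j\le J(0)$. Apply the tail $S_t,S_{t+1},\dots$ to an arbitrary $P$ and iterate Lemma~\ref{lem:ric}(i). The tail is optimal from $P_t$, so
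\begin{equation}\label{eq:tail}
J(P)\le J(P_t)-\Tr P_t+\Tr P+\Tr\big(\Lambda_tX(P)\big).
\end{equation}

\emph{Step 2: growth of the value function.} Since $\langle c_t+\Tr\Lambda_t\rangle\le2\lambda$, there is a first time $t$ with $c_t+\Tr\Lambda_t\le2\lambda$. At this time,
\[
\Tr(\Lambda_tX_t)\le\theta c_t\Tr\Lambda_t\le\theta\lambda^2 .
\]
The minimality of $t$ and \eqref{eq:tel} give
\[
2\lambda\sum_{j<t}\beta^j\le2\sum_{j<t}\beta^jc_j+\beta^t(\Tr P_t+\theta\lambda^2).
\]
The left side equals $2(1-\beta^t)J(0)$, and $\sum_{j<t}\beta^jc_j=J(0)-\beta^tJ(P_t)$. Cancelling $\beta^t$ leaves
\[
J(P_t)\le J(0)+\tfrac12(\Tr P_t+\theta\lambda^2).
\]
Insert this in \eqref{eq:tail} and use $\Tr\Lambda_t\le2\lambda$. For every $P\succeq0$,
\begin{equation}\label{eq:growth}
J(P)-J(0)\le\tfrac12K\lambda+2K\Tr P .
\end{equation}

\emph{Step 3: window sums.} For all $t$, put $h_t=J(P_t)-J(0)$, which is nonnegative by monotonicity. Optimality gives $\beta h_{t+1}=h_t+\lambda-c_t$, while \eqref{eq:growth} gives $c_t\ge h_t/(2K)-\lambda/4$. Hence
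\[
\beta h_{t+1}\le\Big(1-\frac1{2K}\Big)h_t+\frac{5\lambda}4 .
\]
Since $h_0=0$ and $\beta\ge1-1/(4K)$, induction shows that $h_t\le5K\lambda$ for all $t$. Therefore
\begin{align*}
c_t&=h_t-h_{t+1}+(1-\beta)h_{t+1}+\lambda\\
&\le h_t-h_{t+1}+9\lambda/4 .
\end{align*}
Summing over the window, and using $\Tr X_t\le\theta c_t$ and $\theta\lambda\le K$, proves \eqref{eq:burst}.
\end{proof}

\end{document}
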